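# Limits of log-concave multi-view fusion at small parallax, and a monotone alternative

Claude

*Autonomous unpublished manuscript*

## Abstract

One way to locate an object seen by several cameras is to predict a log-concave density over 3d position from each frame and return the mode of the product. We determine what this design costs, over all predictors, for pinhole cameras with a fixed viewing frustum and parallax $\theta$.

If the predictor does not know the camera poses, the largest fraction of outliers it can tolerate on all two-camera rigs of parallax about $\theta$ is of order $\theta$, even without noise. For a rectified pair with $n$ frames and Gaussian image noise $\sigma$, where the predictor does not know how the frames are divided between the cameras, the minimax reprojection error is of order $\sigma/\sqrt n+\min\{\theta,\sigma^2/(\theta\sqrt n)\}$. At the worst baseline this is $\sigma n^{-1/4}$.

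We then replace the product by a convex-concave game, so that fusion remains a convex problem. On the same rigs and at every baseline, this gives error $O(\sigma/\sqrt n)$ under noise. Without noise it gives exact recovery whenever most frames of each camera are correct.

## 1 Introduction

Estimates of 3d position often have to be combined across viewpoints which are close together. This happens 1) when a vehicle ranges a distant object, 2) when depth is recovered from a hand-held burst, and 3) when a robot refines a position while barely moving. In each case there are many frames, each says little about depth, and some show the wrong object.

Mohlin & Sullivan (2023) propose that a network should output a log-concave density for each frame, since fusion is then a convex problem. They construct such a density with Huber tails and leave the fusion itself to future work. One would hope that the tails make the fusion robust, and that its error averages out as $n^{-1/2}$.

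We show that at small parallax both hopes fail for every log-concave predictor, however it is designed or trained.

- **Outliers.** A predictor working in camera coordinates tolerates only a fraction $\Theta(\theta)$ of outliers on the worst two-camera rig of parallax about $\theta$ (Theorem 1).
- **Noise.** On a rectified pair with Gaussian noise and an unknown division of the frames, the best possible reprojection error at the worst baseline is $\Theta(\sigma n^{-1/4})$ (Theorem 2).
- **A remedy.** Given a bounded convex search region in front of the cameras, a different convex problem avoids both losses (Theorem 3).

The remedy rests on one identity: the gradient of a convex image loss, multiplied by squared depth, is a monotone vector field in 3d.

## 2 Prior work

The closest work is Mohlin & Sullivan (2023). Their Proposition 1 states that a density which factors into a projected part and a depth part cannot meet all of their design constraints. Their Proposition 2 shows that the fused mode exists and can be computed. Our results concern the accuracy of that mode.

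Reprojection error is not convex. It can be minimized exactly for two views (Hartley & Sturm, 1997), its maximum over views is quasiconvex (Kahl & Hartley, 2008), and robust versions have semidefinite relaxations (Härenstam-Nielsen et al., 2023). Koleini et al. (2026) fuse ray-aligned Gaussians and reweight each view by its agreement with the others. Such interaction between views lies outside our lower bounds.

Linearized bearing equations are known to be biased. Instrumental variables (Doğançay, 2004) and bias elimination are standard corrections. Hu et al. (2025) combine the latter with a Gauss–Newton step and prove efficiency for a fixed limiting geometry. Our upper bound in Theorem 2 uses the idea of subtracting the noise variance. Our upper bound in Theorem 1 uses unsquared distances to rays, as in ShapeFit (Hand et al., 2015).

Barriers for whole classes of convex losses are known in classification (Long & Servedio, 2010) and linear regression (Celentano & Montanari, 2019; Feng et al., 2024; Compton & Schramm, 2026). Here there are only three parameters, and the obstruction comes from perspective. We know of no earlier bound of this kind for triangulation. The scale $n^{-1/4}$ is familiar from mixture models (Chen, 1995).

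Replacing a nonconvex likelihood by a monotone variational inequality follows Juditsky & Nemirovski (2019), who treat generalized linear models. For squared error our estimating equation is of instrumental variable type. Its monotonicity is a relative of the classical projective invariance of infinitesimal rigidity (see Izmestiev, 2009).

## 3 Motivation

### 3.1 Notation

Camera coordinates are $(x,z)$, where $x\in\mathbb R^2$ and $z$ is depth. The projection is $x/z$. We fix $\kappa>1$ and give every camera the working volume
$$V=\{(x,z):\ \|x\|_\infty\le z,\ 1\le z\le\kappa\}.$$

Frame $j$ comes from a camera of known pose. A world point $v$ has depth $z_j(v)$ and projection $\pi_j(v)$ in that camera. The frame reports an image position $U_j$. The target lies in the working volume of every camera.

The number $\kappa$ models scale ambiguity. An object of size $s\in[1,\kappa]$ at depth $s$ has the same apparent size for all $s$. In our lower bounds the target has equal depth in both cameras, so they also cover predictors which read off apparent size.

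The reprojection errors of an estimate $\hat v$ are
$$\operatorname{err}(\hat v,v)=\max_j|\pi_j(\hat v)-\pi_j(v)|,\qquad \operatorname{rms}(\hat v,v)^2=\frac1n\sum_j|\pi_j(\hat v)-\pi_j(v)|^2 .$$
If an objective has several minimizers, we charge the worst one. The error is infinite if there is no minimizer or if the estimate is not in front of the cameras.

### 3.2 Desired constraints for a fusion method

**Constraint 1:** Fusion is by the mode of a product.

Formally: a predictor $L$ turns each observation into a function $L(\cdot\,;U)$ of camera coordinates, and
$$\hat v\in\arg\min_{v\in\mathbb R^3}\sum_j L(T_jv;U_j),$$
where $T_j$ maps world coordinates to camera coordinates.

Motivation: frames can be processed separately.

**Constraint 2:** Each density $e^{-L}$ is log-concave and is positive on the working volume.

Formally: $L$ is measurable, and each $L(\cdot\,;U):\mathbb R^3\to(-\infty,\infty]$ is closed, convex and finite on $V$.

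Motivation: this corresponds to constraints 4 and 5 of Mohlin & Sullivan. We do not require $e^{-L}$ to be normalizable.

**Constraint 3:** A fixed fraction of outliers is tolerated at every parallax.

Motivation: majority voting within each camera achieves this for repeated noise-free frames.

**Constraint 4:** The reprojection error under noise $\sigma$ is $O(\sigma/\sqrt n)$ at every parallax.

Motivation: this is the usual rate for fitting three parameters.

A *log-concave fusion rule* is a method which satisfies constraints 1 and 2. It may be tuned to all numerical parameters in the theorems below.

### 3.3 Properties given these constraints

**Theorem 1 (outliers).** Let $0<\theta\le1/10$, $0<\varepsilon<1/2$ and $0<\delta<(\kappa-1)/2$. Consider all camera pairs and targets for which the two viewing rays meet at an angle in $[\theta,2\theta]$. Each camera supplies $N$ frames, with $\varepsilon N$ an integer. Up to $\varepsilon N$ frames per camera report arbitrary points of $[-1,1]^2$, and the others are exact.

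If a log-concave fusion rule has depth error at most $\delta$ in all these cases, then
$$\varepsilon\le\frac{16(\kappa+1)}{\kappa-1-2\delta}\,\theta .$$
Conversely, some log-concave fusion rule recovers the target exactly whenever $\varepsilon\le\theta/10$.

Always guessing the middle depth gives error $(\kappa-1)/2$. As $\theta/\varepsilon\to0$, no rule improves on this guess in the worst case. The proof also shows that every rule has reprojection error at least $c(\kappa)\varepsilon$ on some rig. This is the order of the bias of a plain average.

*Proof sketch.* Correct frames resist a change of depth with a force of order $\theta$. Robustness therefore makes the prediction from an outlier almost constant along other viewing rays. A convex function with this property is also almost constant across rays, so it cannot locate anything. Full proof in Appendix A.

**Theorem 2 (noise).** Let $0<\theta\le1/10$ and consider the rectified pair
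$$\pi_1(v)=x/z,\qquad \pi_2(v)=(x-\theta e_1)/z .$$
There are $n$ frames, at least $n/3$ from each camera, with independent $N(0,\sigma^2I)$ image noise. Let $n\ge n_0$, an absolute constant, and let $0<\sigma\le\sqrt n$. Then
$$\inf_{\text{rule}}\ \sup_{\text{target, division of frames}}\mathbb E\operatorname{err}(\hat v,v)\ \asymp\ \frac{\sigma}{\sqrt n}+\min\Big\{\theta,\ \frac{\sigma^2}{\theta\sqrt n}\Big\}.$$
The infimum is over log-concave fusion rules, and the constants depend only on $\kappa$. The lower bound holds even if each camera has its own predictor and knows the geometry of the pair.

At $\theta=\sigma n^{-1/4}$ the error has order $\sigma n^{-1/4}$. No smoothness, symmetry or moment condition is imposed on $L$.

*Proof sketch.* Over image distances up to $\sigma n^{-1/4}$, a sum of $n$ subgradients depends affinely on the true image position, up to its own random fluctuation. If the rule is too accurate, this fluctuation is negligible. We then obtain convex functions whose valleys follow a moving ray and whose gradients are affine in that ray. Subgradient inequalities at eighteen points rule this out. Full proof in Appendix B.

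## 4 Method

### 4.1 Monotone fusion

Each frame now predicts a convex function $\rho_j:\mathbb R^2\to\mathbb R$ in the image plane, for example a Huber negative log likelihood.

The construction works for any number $d$ of unknowns. Let $W\subset\mathbb R^d$ be compact and convex and contain the target. Let $\pi_j=x_j/z_j$, where $x_j$ and $z_j$ are affine and $1\le z_j\le\kappa$ on $W$. For triangulation, $d=3$ and $W$ is the intersection of the working volumes. Define
$$\Phi(v,v')=\sum_j z_j(v)z_j(v')\big[\rho_j(\pi_j(v))-\rho_j(\pi_j(v'))\big],\qquad \hat v\in\arg\min_{v\in W}\max_{v'\in W}\Phi(v,v'). \tag{1}$$

For differentiable $\rho_j$, the estimate solves the variational inequality for the sum of the fields $F_j=z_j^2\,\nabla(\rho_j\circ\pi_j)$. Each of these is monotone. Indeed $D\pi_j(v)(v'-v)=(z_j'/z_j)(\pi_j'-\pi_j)$, where primes denote values at $v'$, and hence
$$(F_j(v')-F_j(v))\cdot(v'-v)=z_jz_j'\,\big(\nabla\rho_j(\pi_j')-\nabla\rho_j(\pi_j)\big)\cdot(\pi_j'-\pi_j)\ge0 .$$

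In 3d, $F_j(v)$ is perpendicular to the ray from camera $j$ through $v$. An outlier therefore exerts no force along that ray. The field is in general not a gradient, so Theorems 1 and 2 do not apply to it.

### 4.2 Proof for constraints

Let $\Lambda\ge1$ satisfy $\operatorname{err}(v',v)\le\Lambda\operatorname{rms}(v',v)$ for all $v,v'\in W$. This excludes rigs in which a few frames carry all the information about some direction. Two cameras with at least $n/3$ frames each admit $\Lambda=\sqrt3$, at every baseline.

**Theorem 3.** Problem (1) is a convex minimization problem and has a solution. Every solution satisfies the following.

**(a)** Let $\rho_j(t)=|t-U_j|$, and let all frames other than the outliers be exact. Then $\operatorname{err}(\hat v,v)=0$ if each camera has a strict majority of exact frames. The same holds if the total fraction of outliers is below $1/((1+\kappa^2)\Lambda^2)$.

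**(b)** Let $\rho_j(t)=|t-U_j|^2/2$, and let the image noises be independent and centred with covariance at most $\sigma^2I$. Then for every rig
$$\mathbb E\operatorname{rms}(\hat v,v)^2\le\kappa^2\sigma^2d/n .$$

**(c)** Let the noises in (b) also be symmetric, and let an adversary replace at most $\varepsilon n$ frames after seeing the data. Let $\rho_j$ be the Huber function of $|t-U_j|$ with threshold $6\Lambda\sigma$. For $s>0$, with probability at least $1-s^{-2}-e^{-n/(8\Lambda^4)}$,
$$\operatorname{rms}(\hat v,v)\le2\kappa^2\sigma\big(s\sqrt{d/n}+12\Lambda^2\varepsilon\big),$$
provided the right side is below $3\sigma$.

In triangulation, zero reprojection error means $\hat v=v$ unless all viewing rays are collinear. So on the rigs of Theorem 1, part (a) tolerates every $\varepsilon<1/2$. On the rig of Theorem 2, part (b) gives the optimal order $\sigma/\sqrt n$. Part (c) handles noise and outliers together. Proof in Appendix C.

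## 5 Discussion

The lower bounds concern the mode of a product of functions of 3d position. They do not cover auxiliary variables, reweighting between views, or a later nonconvex refinement.

Theorem 1 uses the fact that the predictor does not know the camera pose. In its proof, the second camera is a half-turned copy of the first. If the predictor commutes with turning the image upside down, that camera can be turned upright without changing the objective.

Theorem 2 allows knowledge of the poses. It measures reprojection error, so it does not bound the depth error alone. Its gap appears when $\sigma/\sqrt n\ll\theta\ll\sigma$, where parallax is invisible in one frame but measurable from all of them.

We have not optimized the constants and report no experiments. Testing (1) with learned image-plane densities is a natural next step.

## 6 Conclusion

In the two-camera settings studied here, multiplying log-concave 3d densities limits the tolerable fraction of outliers to the order of the parallax. It also slows the worst-case rate from $n^{-1/2}$ to $n^{-1/4}$. Both orders are sharp. Summing monotone fields keeps per-frame prediction and convex optimization, and avoids both losses.

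## Appendix A: Proof of Theorem 1

Put $z_0=(\kappa+1)/2$, $h=(\kappa-1)/2$ and $b=h-\delta$. We use the coordinates of camera 1. All points we construct lie in the plane $x_2=0$, and we write them as $(x,z)$ with $x$ scalar. For $w\in[-1,1]$ let
$$f_w=L(\cdot\,;(w,0)),\qquad \varphi_w(t)=f_w(tz_0,z_0).$$
Each $\varphi_w$ is finite and convex on $[-1,1]$. Define the largest slopes to the right and to the left,
$$S_+=\sup_w\varphi_w'(0+),\qquad S_-=\sup_w\big(-\varphi_w'(0-)\big).$$

### A.1 Reduction to a line

Fix $u\in[0.25,0.85]$ and define
$$p_\pm=(u(z_0\pm h),\,z_0\pm h),\quad P_\pm=(u(z_0\pm b)-\theta\delta,\,z_0\pm b),\quad Q=(uz_0-\theta h,\,z_0).$$
For each sign, the points $p_\pm,P_\pm,Q$ lie in this order on a line $\ell_\pm$ of slope $dx/dz=u\pm\theta$. The depths of $P_\pm$ and $Q$ differ from that of $p_\pm$ by $\delta$ and $h$ respectively. Since $u$ and $u\pm\theta$ lie in $[0,1]$, the line meets the ray $x=uz$ at an angle in $[\theta/2,\theta]$.

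Place the target at $p_\pm$. Obtain camera 2 from camera 1 by the half-turn $R$ about $\ell_\pm$. The viewing rays then meet at an angle in $[\theta,2\theta]$, and the target has the same coordinates in both cameras. Let $\varepsilon N$ frames of each camera report $(w,0)$. The objective is proportional to
$$g(v)+g(Rv),\qquad g=(1-\varepsilon)f_u+\varepsilon f_w .$$

Its set of minimizers is nonempty, convex and invariant under $R$, so it meets $\ell_\pm$. On that line the objective equals $2g$. Therefore $g$ attains its minimum on $\ell_\pm$, and does so only at depths within $\delta$ of the target. Convexity gives
$$g(P_\pm)<g(Q). \tag{2}$$

### A.2 Outliers are almost constant along rays

Let $P_0=(uz_0-\theta\delta,z_0)$ be the midpoint of $P_+$ and $P_-$, and let $J_u=f_u(Q)-f_u(P_0)$. Taking $w=u$ in (2) gives $f_u(P_\pm)<f_u(Q)$. Hence $J_u>0$, and
$$f_u(P_\pm)\ge2f_u(P_0)-f_u(P_\mp)>f_u(Q)-2J_u .$$
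Inserting this in (2) gives, for every $w$,
$$f_w(P_\pm)\le f_w(Q)+2J_u/\varepsilon. \tag{3}$$

The projections of $Q$ and $P_0$ are positive, and the second exceeds the first by $\theta b/z_0$. Convexity of $\varphi_u$ therefore gives
$$0<J_u\le S_-\,\theta b/z_0 .$$
In particular $S_->0$.

Averaging (3) over the two signs gives $f_w(P_0)-f_w(Q)\le2J_u/\varepsilon$. For one fixed $u$, this bounds $\varphi_w'(0+)$ uniformly in $w$, so $S_+<\infty$. Repeating the construction with $x$ replaced by $-x$ shows that $S_+>0$ and $S_-<\infty$.

Set $\eta=2\theta bS_-/(\varepsilon z_0)$. Take any $w$ with $\varphi_w'(0+)>0$ and write $\varphi=\varphi_w$. This function is increasing on $[0,1]$.

Given $t\in[1/4,3/4]$ and a sign, choose $u=t+\theta\delta/(z_0\pm b)$, so that $P_\pm$ projects to $t$. This $u$ is admissible because $z_0-b=1+\delta$. The projection of $Q$ is smaller than $t$, because $h/(1+h)>\delta/(1+\delta)$. Thus (3) gives
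$$f_w\big(t(z_0\pm b),\,z_0\pm b\big)\le\varphi(t)+\eta. \tag{4}$$

### A.3 Slopes across rays are small

Consider the point with projection $t$ at depth $z_0-b$, and the point with projection $t+s$ at depth $z_0+b$. Their midpoint has depth $z_0$ and projection $t+\lambda s$, where $\lambda=(z_0+b)/(2z_0)>1/2$. By convexity and (4),
$$\varphi(t+\lambda s)\le\tfrac12\big(\varphi(t)+\varphi(t+s)\big)+\eta\qquad\text{for }\tfrac14\le t<t+s\le\tfrac34 .$$

Let $p=\varphi'(t+)$ and choose $s=2\eta/((\lambda-\frac12)p)=4\eta z_0/(bp)$. If $t+s\le3/4$, then
$$\varphi(t+s)-\varphi(t+\lambda s)\ge\lambda sp-2\eta=sp/2 .$$
Hence the right derivative at $t+s$ is at least $p/(2-2\lambda)=p\,z_0/(z_0-b)$.

Iterate this step from $t=1/4$, with initial slope $p_0$. The slopes grow geometrically, and the step lengths sum to at most $4\eta z_0^2/(b^2p_0)$. If this were below $1/2$, then $\varphi$ would have unbounded slopes on $[1/4,3/4]$. That is impossible for a finite convex function on $[-1,1]$. So $\varphi'(0+)\le p_0\le8\eta z_0^2/b^2$.

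Taking the supremum over $w$ gives
$$S_+\le\frac{16\theta z_0}{\varepsilon b}\,S_- .$$
The mirrored construction gives the same inequality with $S_+$ and $S_-$ exchanged. Both numbers are positive and finite, so $\varepsilon\le16\theta z_0/b$. This is the claimed bound.

We only used the accuracy of minimizers on $\ell_\pm$. A point of that line with positive depth and depth error above $\delta$ has reprojection error at least $\theta\delta/(\kappa+\delta)$. Choosing $\delta=(\kappa-1)/4$ and $\theta=\varepsilon(\kappa-1)/(64(\kappa+1))$ gives the bound $c(\kappa)\varepsilon$ stated after the theorem.

### A.4 A matching rule

Take $L=|x-Uz|$ for $1\le z\le\kappa$, and $+\infty$ elsewhere. An exact frame costs zero at the target $v$. At $v'$ it costs at least the distance from $v'$ to its viewing line. At least one of the two such distances is $\sin(\theta/2)|v'-v|$ or more.

Each outlier term is $\sqrt3$-Lipschitz on its domain. The objective at $v'$ therefore exceeds that at $v$ by at least
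$$N\big((1-\varepsilon)\sin(\theta/2)-2\sqrt3\,\varepsilon\big)|v'-v| .$$
This is positive when $\varepsilon\le\theta/10$ and $v'\ne v$. ∎

## Appendix B: Proof of Theorem 2

### B.1 Upper bound

Write $N_j$ for the noise in frame $j$ and $y_j$ for the reprojection error vector of $\hat v$ in that frame. Take
$$L=|x-Uz|^2/z-2\sigma^2z\quad\text{for }1\le z\le\kappa,$$
and $+\infty$ elsewhere. This is convex, and a minimizer exists. Comparing the objective at $\hat v$ and $v$ gives
$$\sum_j|y_j|^2\le2\sum_jy_j\cdot N_j+\frac{|\hat z-z|}{\hat z}|Z|,\qquad Z=\sum_j(|N_j|^2-2\sigma^2).$$

The left side is at least $n\operatorname{err}^2/3$. Since $\pi_1-\pi_2=\theta e_1/z$, we have $|\hat z-z|/\hat z\le2\kappa\operatorname{err}/\theta$. If $Z_i$ is the sum of the noises in camera $i$, it follows that
$$\operatorname{err}\le\frac6n\big(|Z_1|+|Z_2|+\kappa|Z|/\theta\big).$$
The expectation is $O(\sigma/\sqrt n+\sigma^2/(\theta\sqrt n))$.

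The rule $L=|x-U|^2+(z-1)^2$ returns $\hat z=1$ and has $\operatorname{err}\le\theta+|n^{-1}\sum_jN_j|$. The better of these two rules gives the upper bound.

### B.2 Setup for the lower bound

Two targets of equal depth whose projections differ by $\sigma/(2\sqrt n)$ give data laws at Kullback–Leibler divergence $1/8$. The two-point method therefore gives the lower bound $c\sigma/\sqrt n$ for every estimator.

For the other term, put
$$\Delta=\min\{\theta,\sigma n^{-1/4}\},\qquad r=a\Delta^2/\theta=a\min\{\theta,\sigma^2/(\theta\sqrt n)\}\le a\Delta,$$
where $a>0$ will depend only on $\kappa$. Use the coordinates $\zeta(v)=(x/z,\theta/z)\in\mathbb R^3$. Both projections are linear in $\zeta$, and $|\zeta(\hat v)-\zeta(v)|\le3\operatorname{err}(\hat v,v)$.

We use only the two divisions in which one camera has $\lceil n/3\rceil$ frames. By Markov's inequality, it suffices to refute the following hypothesis for some absolute constant $\alpha>0$.

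> **(H)** For both divisions and every target $v$, with probability at least $1-\alpha$ a minimizer exists, and every minimizer satisfies $\hat z>0$ and $|\zeta(\hat v)-\zeta(v)|\le r$.

**Subgradients.** For $q=(tz,z)$ and $g=(g_x,g_z)$ define
$$\Gamma_qg=\big(g_x,\ -(z/\theta)(g_z+t\cdot g_x)\big).$$
This map is invertible. Direct expansion gives, for every $v'$ of depth $z'>0$,
$$g\cdot(v'-q)=z'\,\Gamma_qg\cdot(\zeta(v')-\zeta(q)). \tag{5}$$
Let $g_i(q;U)$ be the least-norm subgradient at $q$ of the function predicted by camera $i$.

**A region with room along both rays.** Let $[\lambda-\nu,\lambda+\nu]$ be the middle third of $[1/\kappa,1]$. Put $A_1=e_1\cdot\pi_1$ and $A_2=e_1\cdot\pi_2+\theta\lambda$, so that $A_1-A_2=\theta(1/z-\lambda)$. Define
$$\Omega=\{v:\ |1/z-\lambda|\le\nu,\ \ |A_1|,|A_2|,|x_2/z|\le1/2\}.$$
This compact set lies in the interior of both working volumes, and it has the following property.

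> **(R)** For each $q\in\Omega$ and camera $i$, there are a depth $z'$ with $|z'-z(q)|\ge\nu/2$ and vectors $f_1=\pm e_1$, $f_2=\pm e_2$ such that $\Omega$ contains every point with depth $z(q)$ or $z'$ and projection $\pi_i(q)+s_1f_1+s_2f_2$ in camera $i$, for $0\le s_1,s_2\le\theta$.

To see this, move along the ray of camera $i$, which keeps $A_i$ fixed. The other coordinate equals $A_i$ at $1/z=\lambda$. It stays in $[-1/2,1/2]$ on at least one of the two halves of the inverse depth interval. One endpoint of that half is at distance at least $\nu/2$ from $1/z(q)$, which gives $z'$. Finally, let $f_1$ and $f_2$ point from $A_i(q)$ and $x_2/z$ towards zero.

### B.3 Accuracy forces affine subgradients

**Lemma.** There are absolute constants $\alpha,n_0,C$ such that the following holds if (H) holds and $a$ is small enough in terms of $\kappa$. For each $q\in\Omega$ there are $3\times2$ matrices $M_1(q),M_2(q)$ such that:

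1. $H(q)=\max_i\|M_i(q)\|$ is positive, and is bounded on $\Omega$.
2. If $|u-\pi_i(q)|\le\Delta$ and $U_1,\dots,U_n$ are independent $N(u,\sigma^2I)$, then with probability at least $0.95$,
$$\Big|\sum_{j=1}^n\Gamma_qg_i(q;U_j)-M_i(q)(u-\pi_i(q))\Big|\le CrH(q).$$

**Proof.** Fix $q$. Constants in this proof are absolute unless stated otherwise.

*Step 1: truncation.* Write $U=\pi_i(q)+\sigma\omega$ and $X_i(\omega)=\Gamma_qg_i(q;U)$. Let $P_h=N(h,I)$ for $|h|\le n^{-1/4}$. Put $\beta=1/100$ and $B=\{|\omega|\le n^{1/4}\}$. For large $n$, we have $P_h(B^c)\le\beta/n$ and $1/4\le dP_h/dP_0\le3$ on $B$.

Since $P_0$ has no atoms, we can choose $\tau_i\ge0$ and a set $D_i\subset B$ with $P_0(D_i)=\beta/n$ such that $|X_i|\ge\tau_i$ on $D_i$ and $|X_i|\le\tau_i$ on $G_i=B\setminus D_i$. Call a frame *ordinary* if $\omega\in G_i$. Under $P_h$, a frame fails to be ordinary with probability at most $4\beta/n$.

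Let $E_h$ denote expectation under $P_h(\cdot\mid G_i)$, and define
$$\mu_i=nE_0X_i,\qquad s_i^2=nE_0|X_i-E_0X_i|^2,\qquad M_i=\frac n\sigma\operatorname{Cov}_0(X_i,\omega).$$
The density of the conditional law at $h$ with respect to that at $0$ is $e^{h\cdot\omega}/E_0e^{h\cdot\omega}$. Since $|h\cdot\omega|\le1$ on $B$, it lies in $[e^{-2},e^2]$. Conditional variances at $h$ and $0$ are therefore comparable.

By Taylor expansion, this density differs from $1+h\cdot(\omega-E_0\omega)$ by $O(|h|^2)$ in $L^2$. Cauchy–Schwarz gives
$$|nE_hX_i-\mu_i-\sigma M_ih|\le C\sqrt n\,|h|^2s_i. \tag{6}$$

Put $b=\max_i\max\{|\mu_i|,s_i\}$. We will show that $b\le CrH$.

*Step 2: a constraint from accuracy.* Let $K\ge4$ be a constant to be fixed in Step 4. The constants in Steps 2–4 do not depend on $K$ or $\alpha$. Assume $Ka\le\min\{\nu,1/2\}$.

For each signed coordinate vector $e\in\mathbb R^3$, define a target $v_e$ by $\zeta(v_e)=\zeta(q)-Kre$. It lies in both working volumes. Let $Y$ be the sum of the vectors $X_i$ over all frames.

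On the event in (H), $q$ is not a minimizer, so $Y\ne0$. The subgradient inequality and (5) give $Y\cdot(\zeta(\hat v)-\zeta(q))\le0$. Hence, under the target $v_e$,
$$\Pr\big(Y\ne0\ \text{ and }\ e\cdot Y\ge-|Y|/K\big)\ge1-\alpha. \tag{7}$$

All frames are ordinary with probability at least $1/2$. In Steps 2–4, moments are conditional on this event, under which the frames remain independent.

Let $w_i$ be the fraction of frames from camera $i$, and put $\bar\mu=w_1\mu_1+w_2\mu_2$ and $b'=b+KrH$. The shifts under $v_e$ satisfy $|h|\le2Kr/\sigma\le2Ka\,n^{-1/4}$. So (6) gives
$$EY=\bar\mu+O(KrH+Kab),\qquad \|Y\|_2\le Cb'. \tag{8}$$
The second bound also holds if one frame is omitted.

*Step 3: single frames cannot be large.* For some $e$, the subset of $D_i$ on which $e\cdot X_i\le-|X_i|/\sqrt3$ has $P_0$-measure at least $\beta/(6n)$. Under $v_e$, consider the event that one frame of camera $i$ lies in this subset, all other frames are ordinary, and their sum $Y'$ satisfies $|Y'|\le Cb'$. By (8) and Chebyshev's inequality, its probability is at least
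$$\frac n3\cdot\frac{\beta}{24n}\cdot\frac12\cdot\frac12=\frac\beta{288}.$$

Take $\alpha<\beta/288$. Then this event meets the event in (7). On the intersection,
$$(1/\sqrt3-1/K)|X_i|\le2|Y'|,$$
so $\tau_i\le Cb'$. Ordinary frames are bounded by $\tau_i$, so expanding the fourth moment of the independent sum gives
$$\|Y\|_4\le Cb'. \tag{9}$$

*Step 4: bias and fluctuation are small.* Let $c_1$ be a small constant and assume $Ka\le c_1$. Suppose that $KrH<c_1b$, so that $b'\le2b$.

We claim that some division and some coordinate axis satisfy $\|e\cdot Y\|_2\ge cb$ under $v_e$, for either sign of $e$. If $b=s_i$, this follows from comparability of variances and $w_i\ge1/3$. If $b=|\mu_i|$, choose the division with $w_i\ge0.6$. Then $|\bar\mu|\ge0.2b$, and the claim follows from (8) when $c_1$ is small.

Choose the sign so that $e\cdot\bar\mu\le0$. Hölder's inequality $\|Z\|_2^3\le\|Z\|_1\|Z\|_4^2$ and (9) give $E|e\cdot Y|\ge c'b$.

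On the other hand, the event in (7) has conditional failure probability at most $2\alpha$. By (8) and Cauchy–Schwarz,
$$E|e\cdot Y|=E(e\cdot Y)+2E(e\cdot Y)_-\le C\big(c_1+1/K+\sqrt\alpha\big)b .$$
Fix $K$ large and $c_1,\alpha$ small enough that these two bounds contradict each other. We conclude that $b\le KrH/c_1$.

*Step 5: conclusion.* If $H=0$, then $b=0$, so $Y=0$ almost surely when all frames are ordinary. This contradicts (7). Thus $H>0$.

For claim 2, all $n$ frames are ordinary with probability at least $0.96$. Given this, (6) and Chebyshev's inequality bound the deviation by $Cb\le C'rH$ with probability at least $0.99$.

Finally, $\|M_i\|\le Cn\tau_i/\sigma$. For each $U$, the subgradients of the predicted function on $\Omega$ are bounded by a finite number $\operatorname{Lip}_i(U)$. The Gaussian densities with means in $\pi_i(\Omega)$ have a common integrable majorant. Hence the $(1-\beta/n)$-quantiles of $\operatorname{Lip}_i(U)$ are bounded uniformly over these means. So $\tau_i$ and $H$ are bounded on $\Omega$, by a number which may depend on the rule and on $n,\sigma,\theta,\kappa$. ∎

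### B.4 Affine subgradients are impossible

Constants may now depend on $\kappa$. Let $H^*=\sup_\Omega H$, which is positive and finite. Choose $q\in\Omega$ and a camera $i$ with $\|M_i(q)\|\ge H^*/2$. We describe points by their projection $t$ in camera $i$ and their depth $z$.

Let $F$ be the sum of $n$ predictions of camera $i$, for observations drawn from $N(u,\sigma^2I)$. Let $g$ be the summed subgradient at $(t,z)$, and put $\xi=g_x$ and $\eta=g_z+t\cdot g_x$. Convexity gives
$$F(t',z')-F(t,z)\ge z'\,\xi(t,z)\cdot(t'-t)+\eta(t,z)(z'-z). \tag{10}$$
The vector $\Gamma g$ equals $(\xi,-z\eta/\theta)$ for camera 1 and $(\xi,-z\eta/\theta-\xi_1)$ for camera 2.

Measure $t,u$ in units of $\Delta$, measure $\xi$ in units of $\Delta H^*$, and measure $F,\eta$ in units of $\Delta^2H^*$. Inequality (10) is unchanged. Since $r/\Delta\le a$ and $\theta r/\Delta^2=a$, the lemma says that at each point of $\Omega$, for $|u-t|\le1$, with probability at least $0.95$,
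$$\xi=m(t,z)(u-t)+O(a),\qquad \eta=k(t,z)\cdot(u-t)+O(a). \tag{11}$$
Here the matrix $m$ and the vector $k$ are deterministic and independent of $u$, and $\|m\|\le1$. Since $\Delta\le\theta$,
$$\tfrac12\le\|M_i(q)\|/H^*\le C\big(\|m(q)\|+|k(q)|\big). \tag{12}$$

Let $\ell=a^{1/4}\le1/8$, and let $t_0$ be the projection of $q$. Take the two depths $z_1<z_2$ and the vectors $f_1,f_2$ from (R). Consider the nine rays
$$t_0+\ell f+\ell^2f',\qquad f,f'\in\{0,f_1,f_2\},$$
at these two depths. This gives eighteen points of $\Omega$. Call the three rays with $f'=0$ *base rays*.

Since $18\cdot0.05<1$, for every $u$ with $|u-t_0|\le1/2$ there is a realization of $F$ which satisfies (11) at all eighteen points. Each inequality below involves one value of $u$ and its realization.

*The vectors $k$ are small.* Adding (10) in both directions gives
$$(\eta-\eta')(z'-z)\le(z\xi'-z'\xi)\cdot(t'-t), \tag{13}$$
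where primes denote values at $(t',z')$.

Let $t$ be a base ray and $f'\in\{f_1,f_2\}$, and take $u=t'=t+\ell^2f'$. By (11), we have $\xi',\eta'=O(\ell^4)$, $\xi=O(\ell^2)$ and $\eta=\ell^2k(t,z)\cdot f'+O(\ell^4)$. Using both orders of the two depths in (13) gives
$$k(t,z_1)\cdot f'\le C\ell^2,\qquad k(t,z_2)\cdot f'\ge-C\ell^2 .$$
Next apply (13) with $t'=t$ and $u=t-f'/4$. This gives $k(t,z_2)\cdot f'\le k(t,z_1)\cdot f'+C\ell^4$.

Together these show that $|k|\le C\ell^2$ on all base rays, at both depths. By (11) and (10), on every base ray and for every admissible $u$,
$$\eta=O(\ell^2),\qquad F(t,z_1)-F(t,z_2)=O(\ell^2). \tag{14}$$

*The matrix $m(q)$ is small.* Let $z$ be the depth of $q$, let $f\in\{f_1,f_2\}$, and put $t'=t_0+\ell f$. For $y\in\{z_1,z_2\}$, apply (10) from $(t_0,z)$ to $(t',y)$, and from $(t',z)$ to $(t_0,z_1)$. Add the two inequalities, use (14), and divide by $\ell$:
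$$y\,\xi(t_0,z)\cdot f\le z_1\,\xi(t',z)\cdot f+C\ell .$$

Put $p=m(t_0,z)^Tf$ and $p'=m(t',z)^Tf$. By (11), $(yp-z_1p')\cdot(u-t_0)\le C\ell$ for every $|u-t_0|\le1/2$. Hence $|yp-z_1p'|\le C\ell$ for both values of $y$. Subtracting gives $(z_2-z_1)|p|\le C\ell$, so $\|m(q)\|\le C\ell$.

Now (12) reads $1/2\le Ca^{1/4}$, which fails for a small enough $a=a(\kappa)$. This refutes (H). ∎

## Appendix C: Proof of Theorem 3

### C.1 Convexity

The function $P_j=z_j\,\rho_j(x_j/z_j)$ is the perspective of a convex function composed with an affine map, so it is convex on $W$. We have
$$\Phi(v,v')=\sum_j\big[z_j(v')P_j(v)-z_j(v)P_j(v')\big].$$
Thus $\Phi$ is continuous, convex in $v$ and concave in $v'$. Its maximum over $v'$ is convex and continuous, and has a minimizer on $W$.

Since $\Phi(v,v')=-\Phi(v',v)$, the minimax theorem shows that the optimal value is zero. Every solution therefore satisfies
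$$\Phi(v',\hat v)\ge0=\Phi(\hat v,\hat v)\qquad\text{for all }v'\in W. \tag{15}$$

From now on $v$ is the target. Put $y_j=\pi_j(\hat v)-\pi_j(v)$, $\gamma_j=z_j(v)z_j(\hat v)\in[1,\kappa^2]$ and $E=\operatorname{rms}(\hat v,v)$.

### C.2 Exact recovery

Take $v'=v$ in (15). The triangle inequality gives
$$\sum_{\text{exact}}\gamma_j|y_j|\le\sum_{\text{outliers}}\gamma_j|y_j| .$$
The number $\gamma_j|y_j|$ is the same for all frames of one camera. A strict majority in every camera therefore forces all $y_j=0$.

For the second claim, let $\varepsilon$ be the fraction of outliers and suppose $E>0$. Since $|y_j|\le\Lambda E$,
$$nE/\Lambda\le\sum_j|y_j|\le(1+\kappa^2)\sum_{\text{outliers}}|y_j|\le(1+\kappa^2)\varepsilon n\Lambda E .$$
So $\varepsilon\ge1/((1+\kappa^2)\Lambda^2)$, which proves (a).

### C.3 Noise

For differentiable $\rho_j$, differentiate (15) at $v'=\hat v$ in the direction $v-\hat v$. This gives
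$$\sum_j\gamma_j\,\nabla\rho_j(\pi_j(\hat v))\cdot y_j\le0. \tag{16}$$

The vector $\gamma_jy_j=z_j(v)\big(x_j(\hat v)-\pi_j(v)z_j(\hat v)\big)$ is a linear function of $\hat v-v$. Hence $(\gamma_jy_j)_j$ lies in a deterministic subspace $\mathcal S\subset\mathbb R^{2n}$ of dimension at most $d$.

Let $X$ be the norm of the projection of the noise vector $(N_j)_j$ onto $\mathcal S$. Then $\mathbb EX^2\le d\sigma^2$. For squared error, (16) gives
$$\sum_j\gamma_j|y_j|^2\le\sum_j\gamma_jy_j\cdot N_j\le\kappa X\Big(\sum_j\gamma_j|y_j|^2\Big)^{1/2}.$$
Thus $nE^2\le\kappa^2X^2$, which proves (b).

### C.4 Noise and outliers

Let $\tau=6\Lambda\sigma$ and let $\psi$ be the projection onto the disc of radius $\tau$, so that $\nabla\rho_j(t)=\psi(t-U_j)$. Let $N_j$ be the noise before replacement. Replacing a frame changes its value of $\psi$ by at most $2\tau$. So (16) gives
$$\sum_j\gamma_j\big[\psi(y_j-N_j)-\psi(-N_j)\big]\cdot y_j\le\kappa^2\sqrt n\,EX+2\tau\kappa^2\varepsilon n\Lambda E, \tag{17}$$
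where $X$ is now the norm of the projection of $(\psi(N_j))_j$ onto $\mathcal S$.

The vectors $\psi(N_j)$ are independent, and are centred by symmetry. Each is $N_j$ times a scalar in $[0,1]$, so its covariance is at most $\sigma^2I$. Hence $X\le s\sigma\sqrt d$ with probability at least $1-s^{-2}$.

Every term on the left of (17) is nonnegative. If $|N_j|\le\tau/2$, the term is at least $|y_j|\min\{|y_j|,\tau/2\}$, because $\psi$ is monotone and equals the identity on the disc.

By Markov's inequality, $\Pr(|N_j|>\tau/2)\le1/(4\Lambda^2)$. By Hoeffding's inequality, with probability at least $1-e^{-n/(8\Lambda^4)}$ at most $n/(2\Lambda^2)$ frames have $|N_j|>\tau/2$. Since $|y_j|\le\Lambda E$, these frames carry at most half of $\sum_j|y_j|^2$. The left side of (17) is then at least $\frac n2E\min\{E,3\sigma\}$.

Combining these bounds gives
$$\min\{E,3\sigma\}\le2\kappa^2\sigma\big(s\sqrt{d/n}+12\Lambda^2\varepsilon\big),$$
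which proves (c). ∎
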